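# THE TYPICAL EFFICIENCY OF A DOMINANCE ALGORITHM FOR THE KNAPSACK PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the weights and profits of $n$ items are independent with a common continuous distribution, Lifschitz's knapsack algorithm examines $e^{(2+o(1))\sqrt n}$ vectors on the average. We show that, with probability tending to 1, it examines between $e^{1.9808\sqrt n}$ and $e^{1.9847\sqrt n}$ vectors, and we give explicit upper and lower bounds for the growth rate of every moment of positive real order.

An item of a knapsack problem need not be packed while a lighter and more valuable one is left out. Lifschitz [1] studied the algorithm that enumerates all selections obeying this rule. For independent, identically and continuously distributed data he found the expected number of selections, and showed that its logarithm is asymptotic to $2\sqrt n$. An expectation of this size may be produced by rare inputs, so one would also like to know what happens for most inputs.

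The number of selections is distributed as the number of increasing subsequences of a random permutation. Lifschitz and Pittel [2] proved that its logarithm, divided by $\sqrt n$, converges in probability to a constant between $2\ln 2=1.386\ldots$ and $2$. They also found the asymptotics of the second moment. I know of no later improvement of these bounds, which leave open whether the mean has the typical growth rate. For directed polymers on the planar lattice the analogous two rates are known to differ, by work of Comets and Vargas [3] and Lacoin [4]. Subsequences of prescribed length were studied by Pinsky [5] and by Hossein and Starr [6], who raise the problem of moments beyond the second.

We prove that the Lifschitz–Pittel constant lies between $1.9808$ and $1.9847$. In particular it is less than $2$. Its exact value is not determined here. The estimate is the case $s=0$ of a theorem on the moments of all real orders $s\ge0$. The two bounds of that theorem coincide for $s=1$ and $s=2$, where they give the growth rates found in [1] and [2].

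The proof rests on an interpolation identity (Lemma 4). Placing Poisson processes on two sides of a square, and removing them afterwards by an optimization, is a familiar device for the longest increasing subsequence [7], [8]. The exponential boundary weights were suggested by the deformed polynuclear growth model [9], [10] and by the linear equation for exponentiated height functions in [11]. Interpolation with a remainder of known sign is in the spirit of Guerra [12]. No result of these papers is needed below.

**1.** A knapsack problem $p$ with nonnegative weights $a_1,\dots,a_n$, profits $c_1,\dots,c_n$ and capacity $w$ asks for a zero-one vector $x$ that maximizes $\sum c_ix_i$ under the constraint $\sum a_ix_i\le w$. We assume throughout that the $2n$ numbers $a_i,c_i$ are independent and have a common continuous distribution. Ties then have probability zero and will be ignored.

Write $i<_pj$ if $a_i>a_j$ and $c_i<c_j$. The algorithm of [1] runs through the set $B_p$ of zero-one vectors that satisfy $x_i\le x_j$ whenever $i<_pj$. Its cost is measured by $|B_p|$.

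For a random variable $X\ge1$ define the power means
$$m_s(X)=(EX^s)^{1/s}\quad(s>0),\qquad m_0(X)=\exp E\ln X.$$
For $q>1$ put
$$\Lambda_s(q)=\frac2s\cdot\frac{q^{s/2}-q^{-s/2}}{q^{1/2}-q^{-1/2}}\quad(s>0),\qquad \Lambda_0(q)=\frac{2\ln q}{q^{1/2}-q^{-1/2}}.$$
Two values of $q$ will be used. One is the golden ratio $\varphi=(1+\sqrt5)/2$. The other, for $s\neq1$, is the unique number $q_s>1$ such that the function $y^{s-1}$ has the same average over $[2-1/q_s,\,q_s]$ as over $[1,2]$. We set $q_1=\varphi$.

**THEOREM.** *For every real $s\ge0$ the limit $\lambda_s=\lim_{n\to\infty} n^{-1/2}\ln m_s(|B_p|)$ exists, and*
$$\Lambda_s(\varphi)\le\lambda_s\le\Lambda_s(q_s)\qquad\text{if } 0\le s\le1\text{ or }s\ge2,$$
$$\Lambda_s(q_s)\le\lambda_s\le\Lambda_s(\varphi)\qquad\text{if } 1\le s\le2.$$

Since $q_1=q_2=\varphi$, this contains the known values $\lambda_1=2$ and $\lambda_2=\sqrt{2+\sqrt5}$.

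**COROLLARY 1.** *The variable $n^{-1/2}\ln|B_p|$ converges in probability to $\lambda_0$, and*
$$1.9808<2\sqrt{2+\sqrt5}\,\ln\frac{1+\sqrt5}2\le\lambda_0<1.9847.$$

**COROLLARY 2.** *For all sufficiently large $n$,*
$$P\big[\,|B_p|\ge E|B_p|\,\big]\le e^{-\sqrt n/200},\qquad e^{6.47\sqrt n}\le E|B_p|^3\le e^{6.54\sqrt n}.$$

**2.** We first pass to a Poisson process. The arguments of this section are standard, and the convergence in probability is already in [2].

A finite subset of the plane is a *chain* if its points can be listed so that both coordinates strictly increase. The empty set is a chain.

**LEMMA 1.** *$|B_p|$ is distributed as the number of chains among $n$ independent uniform points of the unit square.*

**PROOF.** A vector belongs to $B_p$ exactly when its support is upward closed for $<_p$. Taking minimal elements is a bijection from upward closed sets to sets of pairwise incomparable items. Two items $i,j$ are incomparable exactly when $(a_i-a_j)(c_i-c_j)>0$. So $|B_p|$ counts the chains among the points $(a_i,c_i)$. Applying the common distribution function to both coordinates makes the points uniform and almost surely preserves the chains. ∎

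It costs nothing to give a chain of $k$ points the weight $\beta^k$, where $\beta>0$ is fixed. The Theorem concerns $\beta=1$. Let $Y_n$ be the total weight of the chains among the first $n$ terms of a sequence of independent uniform points of the unit square.

Let $\Pi$ be a Poisson process of intensity 1 in the plane. For a rectangle $R$ with sides parallel to the axes, let $Z(R)\geq 1$ be the total weight of the chains in $\Pi\cap R$. Put $Z_T=Z((0,T]^2)$. Translations and the maps $(x,t)\mapsto(rx,t/r)$, $r>0$, preserve chains and the law of $\Pi$. Hence $Z(R)$ is distributed as $Z_T$ when $R$ has area $T^2$.

**LEMMA 2.** *For each $s\ge0$ the limit $\lambda_s=\lim_{T\to\infty} T^{-1}\ln m_s(Z_T)$ exists and is finite. Moreover, $T^{-1}\ln Z_T\to\lambda_0$ in $L^1$.*

**PROOF.** For integer $T$, divide $(0,T]^2$ into unit cells. Every chain is covered by one of at most $4^T$ monotone paths of $2T-1$ cells. A path containing $k$ points carries chains of total weight at most $(1+\beta)^k$. For $s\ge1$, Minkowski's inequality gives
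$$m_s(Z_T)\le4^T\exp\big(2T((1+\beta)^s-1)/s\big).$$
As $m_s(Z_T)$ is nondecreasing in $s$ and $T$, it follows that $\ln m_s(Z_T)=O(T)$ as $T\to\infty$, for every $s\ge0$.

Chains in successive squares along the diagonal can be concatenated. So, for any $r>0$, $Z_T$ is at least a product of $\lfloor T/r\rfloor$ independent copies of $Z_r$. Since $m_s$ is multiplicative over independent factors, $T^{-1}\ln m_s(Z_T)$ converges to $\sup_r r^{-1}\ln m_s(Z_r)$.

The same product bound and the law of large numbers give
$$\limsup_{T\to\infty}E(\lambda_0-T^{-1}\ln Z_T)^+\le\lambda_0-r^{-1}E\ln Z_r.$$
The right side tends to 0 as $r\to\infty$. Together with the convergence of the means, this proves convergence in $L^1$. ∎

**LEMMA 3.** *With the same constants, $n^{-1/2}\ln m_s(Y_n)\to\lambda_s$ for each $s\ge0$, and $n^{-1/2}\ln Y_n\to\lambda_0$ in probability.*

**PROOF.** Fix $0<\varepsilon<1$ and put $T_\pm=(1\pm\varepsilon)\sqrt n$. Let $K_\pm$ be Poisson variables with means $T_\pm^2$, independent of the uniform points. Then $Y_{K_\pm}$ is distributed as $Z_{T_\pm}$. The probabilities $P[K_->n]$ and $P[K_+<n]$ are exponentially small in $n$. Since $Y_n$ is nondecreasing in $n$, convergence in probability follows from Lemma 2.

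Let $f(y)=y^s$ if $s>0$, and $f(y)=\ln y$ if $s=0$. Monotonicity and the Cauchy–Schwarz inequality give
$$P[K_+\ge n]\,Ef(Y_n)\le Ef(Z_{T_+}),$$
$$Ef(Z_{T_-})\le Ef(Y_n)+\big(E[f(Z_{T_-})^2]\,P[K_->n]\big)^{1/2}.$$
The last term tends to 0, because $E[f(Z_{T_-})^2]\le e^{O(\sqrt n)}$ by Lemma 2. Now let $n\to\infty$ and then $\varepsilon\to0$. ∎

**3.** To estimate $\lambda_s$ we add weights along two sides of the square and then erase the points of $\Pi$ from the bottom upwards. Fix $T>0$, $q>1$ and $\rho>0$, and write
$$u=q-1,\qquad v=1-1/q.$$
Thus $u=qv$ and $u-v=(q^{1/2}-q^{-1/2})^2$.

Restrict $\Pi$ to $(0,T]^2$. Let $M$ and $N$ be Poisson processes of intensity $\rho$ on $(0,T]$, independent of each other and of $\Pi$. Denote by $M(x)$ and $N(x)$ their numbers of points in $(0,x]$. For $0\le x,t\le T$ define
$$\begin{aligned}
G(x,t)&=Z\big((x,T]\times(t,T]\big),\\
H(x,t)&=q^{M(x)+N(t)}G(x,t),\\
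A(x,t)&=u\,q^{N(t)}\sum_{y\in M,\ y>x}q^{M(y)-1}G(y,t),\\
C(t)&=u\sum_{r\in N,\ r>t}q^{N(r)-1}G(0,r),\\
S(t)&=H(0,t)+A(0,t)+C(t).
\end{aligned}$$
We shall repeatedly use the geometric sum
$$1+u\sum_{y\in M,\ y\le x}q^{M(y)-1}=q^{M(x)}.\tag{1}$$
The function $G$ is nonincreasing in each variable, and $G(x,T)=1$. Therefore
$$1\le H(x,t)\le S(t),\qquad S(0)\ge Z_T,\qquad S(T)=q^{M(T)+N(T)}.\tag{2}$$

We need Mecke's formula [13, Theorem 4.1]. If $\eta$ is a Poisson process with finite diffuse intensity measure $\mu$, then
$$E\sum_{z\in\eta}F(z,\eta)=\int EF(z,\eta\cup\{z\})\,\mu(dz)$$
for every measurable $F$ with $E\sum_{z\in\eta}|F(z,\eta)|<\infty$.

**LEMMA 4.** *Let $\Phi$ be a continuous function of at most polynomial growth on $[1,\infty)$. Then, with $S=S(t)$ and $H=H(x,t)$,*
$$\begin{aligned}
E\Phi(S(0))-E\Phi(S(T))=\int_0^T\!\!\int_0^T E\Big\{&\Phi(S+\beta H)-\Phi(S)\\
&-\rho^2\big[\Phi\big(q(S+uH)\big)-\Phi\big(q(S+vH)\big)\big]\Big\}\,dx\,dt.
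\end{aligned}$$

**PROOF.** We have $S(t)\le2q^{M(T)+N(T)}(1+\beta)^{|\Pi|}$. Poisson variables have all exponential moments, so every sum below is absolutely integrable.

Almost surely the points of $M$ and $N$ and the coordinates of the points of $\Pi$ are all distinct. The function $S$ is a right-continuous step function, which can jump only at the heights of points of $\Pi$ and at points of $N$. The difference $\Phi(S(0))-\Phi(S(T))$ is the sum of $\Phi(S(t-))-\Phi(S(t))$ over these two kinds of times.

Suppose first that $(x,t)\in\Pi$. A chain counted by $G(y,t-)$ but not by $G(y,t)$ starts at $(x,t)$. Hence $G(y,t-)-G(y,t)$ equals $\beta G(x,t)$ for $y<x$, and equals 0 otherwise. The term $C$ does not jump. By (1),
$$S(t-)=S(t)+\beta H(x,t).$$
Neither $S(t)$ nor $H(x,t)$ depends on the presence of the point $(x,t)$. By Mecke's formula for $\Pi$, the jumps of the first kind contribute
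$$\int_0^T\!\!\int_0^TE\big[\Phi(S+\beta H)-\Phi(S)\big]\,dx\,dt.\tag{3}$$

Next fix $t$ and add a point at $t$ to $N$. All symbols will denote values before the addition. The new value of $S(t)$ is $qS$, since $N(r)$ increases by 1 for all $r\ge t$. The new value of $S(t-)$ is
$$H(0,t)+A(0,t)+\big[uH(0,t)+qC(t)\big]=qS-uA(0,t).$$
By Mecke's formula for $N$, the jumps of the second kind contribute
$$-\rho\int_0^TE\big[\Phi(qS)-\Phi(qS-uA(0,t))\big]\,dt.\tag{4}$$

For fixed $t$, the function $A(\cdot,t)$ decreases from $A(0,t)$ to 0 by jumps at the points of $M$. So the expression in brackets in (4) equals
$$\sum_{x\in M}\big[\Phi(qS-uA(x,t))-\Phi(qS-uA(x-,t))\big].\tag{5}$$
All these arguments of $\Phi$ lie in $[S,qS]$.

Finally, add a point at $x$ to $M$. Write $A=A(x,t)$, $H$ and $S$ for the values before the addition. The effect is
$$A(x,t)\mapsto qA,\qquad A(x-,t)\mapsto qA+uH,\qquad S\mapsto S+uA+uH.$$
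The two arguments of $\Phi$ in (5) become
$$q(S+uA+uH)-uqA=q(S+uH),$$
$$q(S+uA+uH)-u(qA+uH)=qS+uH=q(S+vH).$$
The quantity $A$ has cancelled from both. By Mecke's formula for $M$, the expectation of (5) is
$$\rho\int_0^TE\big[\Phi(q(S+uH))-\Phi(q(S+vH))\big]\,dx.$$
Substitute this into (4) and add (3). ∎

**4.** When $\Phi$ is a power or the logarithm, the sign of the integrand in Lemma 4 depends only on the ratio $H/S$, which lies in $(0,1]$ by (2). Let $U$ be uniform on $[0,\beta]$ and $V$ uniform on $[v,u]$. For given $s\ge0$ and $q>1$ define
$$\Delta(\theta)=E(1+\theta U)^{s-1}-E(1+\theta V)^{s-1},\qquad0\le\theta\le1.$$

**LEMMA 5.** *If $\Delta\le0$ on $[0,1]$, then $\lambda_s\le\sqrt\beta\,\Lambda_s(q)$. If $\Delta\ge0$ on $[0,1]$, then $\lambda_s\ge\sqrt\beta\,\Lambda_s(q)$.*

**PROOF.** Take $\Phi(y)=y^s/s$, or $\Phi(y)=\ln y$ if $s=0$, so that $\Phi'(y)=y^{s-1}$. For fixed numbers $S,H$ and $\theta=H/S$,
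$$\Phi(S+\beta H)-\Phi(S)=\beta HS^{s-1}E(1+\theta U)^{s-1},$$
$$\Phi(q(S+uH))-\Phi(q(S+vH))=q^s(u-v)HS^{s-1}E(1+\theta V)^{s-1}.$$
Choose $\rho$ so that $\rho^2q^s(u-v)=\beta$. Lemma 4 becomes
$$E\Phi(S(0))-E\Phi(S(T))=\beta\int_0^T\!\!\int_0^TE\big[HS^{s-1}\Delta(H/S)\big]\,dx\,dt.\tag{6}$$

We have $\ln m_s(q^{M(x)})=\kappa x$, where $\kappa=\rho(q^s-1)/s$ for $s>0$ and $\kappa=\rho\ln q$ for $s=0$. By (2) and the choice of $\rho$,
$$\ln m_s(S(T))=2\kappa T,\qquad 2\kappa=\sqrt\beta\,\Lambda_s(q).$$
If $\Delta\le0$, then (2) and (6) give $m_s(Z_T)\le m_s(S(0))\le e^{2\kappa T}$. This proves the first assertion.

If $\Delta\ge0$, then (6) gives $m_s(S(0))\ge e^{2\kappa T}$, and it remains to remove the boundary weights. Fix a positive integer $J$. Put $x_j=jT/J$ and, for $0\le j<J$,
$$X_j=q^{M(x_{j+1})}G(x_j,0),\qquad X_j'=q^{N(x_{j+1})}G(0,x_j).$$
Group the terms of $A(0,0)$ and $C(0)$ according to the intervals $(x_j,x_{j+1}]$, and include $H(0,0)$ in the first group of $A(0,0)$. By (1), its analogue for $N$, and the monotonicity of $G$,
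$$S(0)\le\sum_{j=0}^{J-1}(X_j+X_j').\tag{7}$$

The variables $X_j$ and $X_j'$ have the same law. The two factors of $X_j$ are independent, and the second is distributed as $Z_{T\sqrt{1-j/J}}$. By Lemma 2, $T^{-1}\ln m_s(X_j)$ tends to
$$d_j=\kappa\frac{j+1}J+\lambda_s\sqrt{1-\frac jJ}\ \le\ \frac\kappa J+\kappa+\frac{\lambda_s^2}{4\kappa}.$$
Here we used $\lambda_sr-\kappa r^2\le\lambda_s^2/(4\kappa)$ with $r=\sqrt{1-j/J}$.

We claim that $\limsup T^{-1}\ln m_s(S(0))\le\max_jd_j$. For $s>0$ this holds because (7) implies
$$ES(0)^s\le2(2J)^s\sum_jEX_j^s.$$
For $s=0$, (7) implies
$$\ln S(0)\le\ln(2J)+\max_j\max(\ln X_j,\ln X_j').$$
By Lemma 2 and the law of large numbers for $M$ and $N$, both $T^{-1}\ln X_j$ and $T^{-1}\ln X_j'$ tend to $d_j$ in $L^1$. The maximum of these finitely many variables therefore tends to $\max_j d_j$ in $L^1$, which proves the claim.

Consequently $2\kappa\le\kappa/J+\kappa+\lambda_s^2/(4\kappa)$. Letting $J\to\infty$ and using $\lambda_s\ge0$, we obtain $\lambda_s\ge2\kappa$. ∎

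We now choose $q$. For general $\beta$, let $\varphi>1$ be the solution of $\varphi-1/\varphi=\beta$, and put $q_1=\varphi$. For $s\ne1$, let $q_s$ be the value of $q$ for which $\Delta(1)=0$.

This value exists, is unique, and lies in $(1,1+\beta)$. Indeed, both endpoints of $[v,u]$ increase with $q$, so $E(1+V)^{s-1}$ is continuous and strictly monotone in $q$. As $q\downarrow1$ the interval shrinks to the point 0, while for $q=1+\beta$ it is $[v,\beta]$ with $v>0$. The number $E(1+U)^{s-1}$ lies strictly between the two corresponding values. For $\beta=1$ these definitions agree with those of §1.

**LEMMA 6.** *For $q=\varphi$ we have $\Delta\ge0$ on $[0,1]$ if $s\le1$ or $s\ge2$, and $\Delta\le0$ on $[0,1]$ if $1\le s\le2$. For $q=q_s$ the opposite inequalities hold.*

**PROOF.** If $q=\varphi$, then $u+v=\beta$. So $[v,u]$ is a subinterval of $[0,\beta]$ with the same midpoint. The average of a convex function over an interval does not decrease when the interval is enlarged about its midpoint. The function $y\mapsto(1+\theta y)^{s-1}$ is convex for $s\le1$ and for $s\ge2$, and concave for $1\le s\le2$. This proves the first assertion.

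Now let $q=q_s$. We may assume $s\ne1$, since $\Delta=0$ for $s=1$. Put $g(y)=P[U>y]-P[V>y]$. We have $0<v<u<\beta$, and $g$ is negative on $(0,v]$, linear on $[v,u]$, and positive on $[u,\beta)$. Hence it changes sign once, at some point $y_0$. Integration by parts gives
$$\Delta(\theta)=(s-1)\theta\int_0^\beta(1+\theta y)^{s-2}g(y)\,dy.$$
Put $h(y)=\big((1+\theta y)/(1+y)\big)^{s-2}$. Since $\Delta(1)=0$,
$$\Delta(\theta)=(s-1)\theta\int_0^\beta\big(h(y)-h(y_0)\big)(1+y)^{s-2}g(y)\,dy.$$
For $0\le\theta\le1$, the function $h$ is nondecreasing if $s\le2$ and nonincreasing if $s\ge2$. The last integrand is therefore nonnegative in the first case and nonpositive in the second. The factor $s-1$ now gives the stated signs. ∎

Lemmas 5 and 6 show that, for every $\beta>0$ and $s\ge0$,
$$\lambda_s\text{ lies between }\sqrt\beta\,\Lambda_s(\varphi)\text{ and }\sqrt\beta\,\Lambda_s(q_s),\tag{8}$$
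in the order stated in §1. Taking $\beta=1$ and applying Lemmas 1 and 3 completes the proof of the Theorem.

**5.** To derive the corollaries, let $\beta=1$ and write $\xi=\frac12\ln q$. Then
$$\Lambda_0(q)=\frac{2\xi}{\sinh\xi},\qquad\Lambda_{1/2}(q)=\frac2{\cosh(\xi/2)},\qquad3\Lambda_3(q)=2\Big(q+1+\frac1q\Big).$$
The first two functions decrease for $q>1$, and the third increases.

Let $s=0$. Since $\varphi^{1/2}-\varphi^{-1/2}=\varphi^{-3/2}$ and $\varphi^3=2+\sqrt5$,
$$\lambda_0\ge\Lambda_0(\varphi)=2\sqrt{2+\sqrt5}\,\ln\varphi=1.98083\ldots.$$
For $q=20/13$ we have $v=0.35$, and the average of $1/y$ over $[2-1/q,\,q]$ is
$$-\frac{1-v}{v^2}\ln(1-v^2)>(1-v)\Big(1+\frac{v^2}2+\frac{v^4}3+\frac{v^6}4\Big)>0.6933>\ln2.$$
This average decreases with $q$, so $q_0>20/13$. Hence
$$\lambda_0\le\Lambda_0(20/13)=\frac{2\sqrt{260}}7\ln\frac{20}{13}=1.98461\ldots.$$
Together with Lemma 3, this proves Corollary 1.

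Let $s=1/2$. The average of $y^{-1/2}$ over $[4/3,3/2]$ is $2/(\sqrt{4/3}+\sqrt{3/2})$. This exceeds its average $2/(1+\sqrt2)$ over $[1,2]$. So $q_{1/2}>3/2$, and $\lambda_{1/2}\le\Lambda_{1/2}(3/2)<1.9898$. By Markov's inequality, for large $n$,
$$P\big[\,|B_p|\ge E|B_p|\,\big]\le\frac{E|B_p|^{1/2}}{(E|B_p|)^{1/2}}=\exp\Big(\tfrac12\big(\lambda_{1/2}-2+o(1)\big)\sqrt n\Big)\le e^{-\sqrt n/200}.$$

Let $s=3$. The average of $y^2$ over $[7/5,5/3]$ is $2.357\ldots>7/3$, so $q_3<5/3$. Therefore
$$6.47<2+2\sqrt5\le3\lambda_3\le98/15<6.54,$$
which proves Corollary 2.

We close with a consequence of (8) for other weights. Since $\Lambda_0(q)<2$ for all $q>1$, we have $\lambda_0<\lambda_1=2\sqrt\beta$ for every $\beta>0$. For small $\beta$ the two bounds determine this gap asymptotically. Fix $s\ne1$ and let $\beta\to0$. For $q=q_s$ we have $0<v<u<\beta$, so expanding the equation $\Delta(1)=0$ gives $u+v=\beta+O(\beta^2)$. Thus both $\ln q_s$ and $\ln\varphi$ equal $\beta/2+O(\beta^2)$. Also
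$$\Lambda_s(q)=2+\frac{s^2-1}{12}(\ln q)^2+O\big((\ln q)^4\big)\qquad(q\to1).$$
It follows from (8) that, for each fixed $s\ge0$,
$$\lambda_s=2\sqrt\beta+\frac{s^2-1}{48}\,\beta^{5/2}+O(\beta^{7/2})\qquad(\beta\to0).$$

## References

1. V. Lifschitz, *The efficiency of an algorithm of integer programming: a probabilistic analysis*, Proc. Amer. Math. Soc. **79** (1980), 72–76.

2. V. Lifschitz and B. Pittel, *The number of increasing subsequences of the random permutation*, J. Combin. Theory Ser. A **31** (1981), 1–20.

3. F. Comets and V. Vargas, *Majorizing multiplicative cascades for directed polymers in random media*, ALEA Lat. Am. J. Probab. Math. Stat. **2** (2006), 267–277.

4. H. Lacoin, *New bounds for the free energy of directed polymers in dimension 1+1 and 1+2*, Comm. Math. Phys. **294** (2010), 471–503.

5. R. G. Pinsky, *When the law of large numbers fails for increasing subsequences of random permutations*, Ann. Probab. **35** (2007), 758–772.

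6. S. Hossein and S. Starr, *About the moments of the generalized Ulam problem*, arXiv:2404.05860 (2024).

7. D. Aldous and P. Diaconis, *Hammersley's interacting particle process and longest increasing subsequences*, Probab. Theory Related Fields **103** (1995), 199–213.

8. E. Cator and P. Groeneboom, *Hammersley's process with sources and sinks*, Ann. Probab. **33** (2005), 879–903.

9. A. Aggarwal, A. Borodin and M. Wheeler, *Deformed polynuclear growth in (1+1) dimensions*, Int. Math. Res. Not. (2023).

10. H. Drillick and Y. Lin, *Hydrodynamics of the t-PNG model via a colored t-PNG model*, Ann. Inst. H. Poincaré Probab. Statist. **60** (2024).

11. A. Borodin and V. Gorin, *A stochastic telegraph equation from the six-vertex model*, Ann. Probab. **47** (2019), 4137–4194.

12. F. Guerra, *Broken replica symmetry bounds in the mean field spin glass model*, Comm. Math. Phys. **233** (2003), 1–12.

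13. G. Last and M. Penrose, *Lectures on the Poisson process*, Cambridge Univ. Press, Cambridge, 2017.
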